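# Data Selection for ERMs: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran, Shlimovich and Yehudayoff determined how much is lost when minimum-norm least squares in $\mathbb R^d$ is trained on $n$ selected, weighted examples. The worst-case loss ratio is $\infty$ for $n<d$, is $d+1$ for $n=d$, and is $1$ for $n\ge 2d$. Their proof relies on Steinitz's theorem, volume sampling and uniform convergence for VC classes. We give a short, self-contained proof from basic linear algebra and the pigeonhole principle. It also shows that the continuity assumption in their lower bound is unnecessary. We add short proofs of their optimal bounds for mean estimation and for continuous ERMs in linear classification.

**Keywords:** data selection, empirical risk minimization, least squares, halfspaces.

## 1 Introduction

A model can be improved by changing the learning rule or by changing the examples on which it is trained. Hanneke, Moran, Shlimovich and Yehudayoff [HMSY25] study the second option. An empirical risk minimizer (ERM) is fixed, a selector hands it $n$ examples from a dataset, and the output is evaluated on the whole dataset. In several basic problems they find the exact worst-case cost of this restriction. The answers are simple, which suggests the following question.

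> **Overarching Question.** How little machinery is needed to prove the optimal data-selection bounds?

Our main result is an elementary proof of their linear regression theorem (Theorem 2 below). That theorem consists of two upper bounds and two lower bounds. We give new arguments for both lower bounds. For one upper bound we replace volume sampling by a greedy step from numerical linear algebra [Osi23], and for the other we use a short argument of Zhang [Zha26b]. Every ingredient is proved here.

We also treat the other two optimal bounds of [HMSY25], for mean estimation and linear classification. We do not revisit their results on general hypothesis classes and strictly convex losses.

Throughout, a dataset $D$ is a nonempty finite multiset, $L_D$ is the average loss on $D$, and $L_D^\star=\min L_D$. Selections may repeat examples. We set $0/0=1$ and $c/0=\infty$ for $c>0$.

### 1.1 Warmup: Mean Estimation

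For $D=\{z_1,\dots,z_N\}\subseteq\mathbb R$, let $L_D(h)=\frac1N\sum_i(h-z_i)^2$. Let $L_D^\star(n)$ be the least loss of an average of $n$ points of $D$.

> **Theorem 1 (Mean Estimation; [HMSY25, Theorem 1]).** For all $n\ge1$,
> $$\sup_D\frac{L_D^\star(n)}{L_D^\star}=\frac{2n}{2n-1}.$$

**Proof Sketch.** Use only the two data points adjacent to the mean. The variance is at least the product of their distances from the mean, and one identity compares this product with the rounding error. This replaces the Carathéodory theorem for convex functions and the case analysis in the original proof.

### Organization

Section 2 presents the regression theorem and compares our proof with earlier ones. Section 3 treats linear classification. Sections 4 and 5 discuss open questions and related work. Complete proofs are in Section 6. The proof of the main theorem, in Section 6.2, depends on no other part of that section.

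## 2 Linear Regression

An example $z=(x,y)\in\mathbb R^d\times\mathbb R$ has loss $\ell_z(w)=(w\cdot x-y)^2$.

**Weighted Data Selection.** A selection is a list of $n$ examples from $D$, together with a convex combination $F$ of their losses. Shorter lists can be padded with examples of weight zero. An ERM $A$ returns a minimizer of $F$, and $L_D^\star(n;A)$ is the infimum, over selections, of the loss of this output on $D$. The *min-norm ERM* $A^\star$ returns the shortest minimizer.

In [HMSY25, Definition 7], a rule is *weakly continuous* if its output is a continuous function of the list of examples, on lists with linearly independent features. As in that definition and the proof given there, tie-breaking does not read the numerical weights. Formally, we allow the output to be any function of the list and of the set $\arg\min F$. This includes $A^\star$ and tie-breaking by any regularizer. Example 1 in Section 6.4 shows that the last assertion of the theorem would be false without this convention.

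> **Theorem 2 (Linear Regression; [HMSY25, Theorem 8]).** For all $d,n\ge1$,
> $$\sup_D\frac{L_D^\star(n;A^\star)}{L_D^\star}=\begin{cases}1& n\ge 2d,\\ d+1& n=d,\\ \infty& n<d.\end{cases}$$
> For $n<d$, the supremum is also infinite for every weakly continuous ERM.

We prove slightly more: the upper bounds, and the lower bound for $n<d$, hold for every ERM, continuous or not.

**Proof Sketch.** For $n\ge2d$, select a basis of the features and cancel its gradient at the optimum with $d$ further examples.

For $n=d$, fit examples exactly, one at a time. When $k$ degrees of freedom remain, some example can be fitted at a multiplicative cost of at most $1+1/k$. These factors telescope to $d+1$.

For tightness, take the $d+1$ inconsistent equations $1=w_1=w_2=\dots=w_d=0$. The optimum descends from $1$ to $0$ in equal steps. On every selection, the min-norm ERM descends in a single jump.

For $n<d$, consider the equations $w=v$ with $v\in\{1,\dots,M\}^d$. There are $M^d$ targets but only $O(M^n)$ possible outputs, so some target is never recovered.

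The following table compares these arguments with the earlier ones.

| Bound | Earlier proofs | This paper |
|---|---|---|
| Upper, $n\ge2d$ | Steinitz's theorem and two cases [HMSY25]; a basis and conic Carathéodory [Zha26b] | The argument of [Zha26b] |
| Upper, $n=d$ | The volume sampling theorem of [DW17], quoted in [HMSY25, Zha26a, Zha26b] | Averaging and Pythagoras |
| Lower, $n=d$ | A simplex shifted by a large parameter, with rank-deficient selections handled separately [HMSY25, Zha26a] | One dataset on which all selections have the same loss |
| Lower, $n<d$ | A random dataset, general position, VC uniform convergence and a perturbation [HMSY25] | Pigeonhole, without continuity |

## 3 Linear Classification

Now the labels are $\pm1$, the hypotheses are $x\mapsto\operatorname{sign}(w\cdot x+b)$, and $L_D$ is the fraction of mistakes. We take $\operatorname{sign}(0)=+1$; the opposite convention is symmetric. Parameters are normalized so that $\|w\|=1$, or $w=0$ and $|b|=1$.

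A rule that outputs such hypotheses is *continuous* if, for each fixed label sequence, its parameters depend continuously on the features over all realizable inputs. Here $L_D^\star(n;A)$ is the least loss obtained by running $A$ on an unweighted list of $n$ examples from $D$. The max-margin rule returns a constant classifier when only one label is present.

> **Theorem 3 (Linear Classification; [HMSY25, Theorem 4]).** Let $D$ range over realizable datasets in $\mathbb R^d$. For the max-margin rule $A$, the value of $\sup_DL_D^\star(n;A)$ is $0$ if $n>d$ and $\frac12$ if $1\le n\le d$. For every continuous ERM, it is at least $\frac12$ if $1\le n\le d$.

**Proof Sketch.** Place alternating labels on a moment curve inside a hyperplane, and push the negative points slightly off the hyperplane. The perturbation idea is from [HMSY25]. Counting the roots of a polynomial replaces their probabilistic construction and uniform convergence.

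A parenthetical clause in [HMSY25] extends the lower bound to continuous proper learners that are not ERMs. We omit it because it is false for $d=n=2$, as Example 2 shows. The argument there assumes that the output hyperplane contains at most $d$ data points, but it can contain all of them.

## 4 Future Research

**Intermediate Budgets.** Theorem 2 does not cover $d<n<2d$. Zhang [Zha26a] conjectures a formula for this range and proves several cases; see also [LW26]. Can the one-step inequality of Lemma 5 shorten those proofs?

**Proper Learners.** The learner in Example 2 uses the order of its input. Does the lower bound of Theorem 3 hold for all continuous proper learners that ignore the order?

## 5 Related Work

The statements of Theorems 1–3 are due to [HMSY25]. The factor $d+1$ for least squares is due to Dereziński and Warmuth [DW17], who also show by a simplex example that it is tight for subsets of exactly $d$ examples. Our path example is a simplex too, placed so that smaller selections need no separate treatment.

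Lemma 5 is a geometric form, for a single label vector, of the pivoting step in Osinsky's algorithm for column subset selection [Osi23]. Cortinovis and Kressner [CK24] randomize that algorithm, and Epperly [Epp25] connects their version to volume sampling and regression. The argument for $n\ge2d$ is the scalar case of Zhang's fixed-basis conic compression [Zha26b]. We claim neither idea as new.

Counting possible outputs is a standard device in sample compression. To our knowledge, its use for $n<d$ and the path example for $n=d$ are new in this problem.

In Theorem 1, the two-point grid and the extremal dataset come from [HMSY25]. Our variance estimate is the argument of Bhatia and Davis [BD00] with the sign reversed. Borodow [Bor26] reviews later work on mean selection in higher dimensions, and we make no priority claim for the warmup. In Theorem 3, the support-vector argument and the moment curve are classical.

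## 6 Proofs

### 6.1 Mean Estimation: Proof of Theorem 1

Translate $D$ so that its mean is $0$. Then $L_D(h)=L_D^\star+h^2$.

**Lower Bound.** Take $2n-1$ copies of $-1$ and one copy of $2n-1$. The mean is $0$ and $L_D^\star=2n-1$. Every average of $n$ points is an odd integer, so $L_D^\star(n)\ge2n$.

**Upper Bound.** Let $-a$ be the largest nonpositive data point and $b$ the smallest nonnegative one. Every $z\in D$ satisfies $(z+a)(z-b)\ge0$, and averaging gives $L_D^\star\ge ab$.

The averages of $n$ points from $\{-a,b\}$ divide $[-a,b]$ into $n$ equal parts. Let $\delta$ be the distance from $0$ to the nearest such average. Then $\delta\le a$, $\delta\le b$ and $2n\delta\le a+b$, so
$$L_D^\star\ge ab=(a-\delta)(b-\delta)+\delta(a+b)-\delta^2\ge(2n-1)\delta^2.$$
Hence $L_D^\star(n)\le L_D^\star+\delta^2\le\frac{2n}{2n-1}L_D^\star$. ∎

### 6.2 Linear Regression: Proof of Theorem 2

#### Upper Bounds

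Let $D=\{z_i=(x_i,y_i)\}_{i=1}^N$. We may assume that some $x_i\ne0$, since otherwise $L_D$ is constant.

**Case 1: $n\ge2d$.** We use the conic form of Carathéodory's theorem.

**Lemma 4.** *A nonnegative combination of vectors $g_i\in\mathbb R^d$ is a nonnegative combination of at most $d$ of them.*

*Proof.* Take a representation $\sum\lambda_ig_i$ with the fewest positive coefficients. If the vectors it uses had a linear dependence $\sum\beta_ig_i=0$, we could move $\lambda$ along $\beta$ or $-\beta$ until a coefficient first vanished. So they are independent. ∎

Let $w^\star$ minimize $L_D$ and put $g_i=\nabla\ell_{z_i}(w^\star)$, so that $\sum_ig_i=0$. Let $B$ index a basis of the span of the features. Lemma 4 gives a set $C$ with $|C|\le d$ and coefficients $\lambda_i\ge0$ such that $\sum_{i\notin B}g_i=\sum_{i\in C}\lambda_ig_i$. Select, after normalizing the weights,
$$F=\sum_{i\in B}\ell_{z_i}+\sum_{i\in C}\lambda_i\ell_{z_i}.$$
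This uses at most $2d$ examples. Since $\nabla F(w^\star)=0$, expanding the squares gives
$$F(w^\star+u)\ge F(w^\star)+\sum_{i\in B}(u\cdot x_i)^2.$$
If $w^\star+u$ minimizes $F$, then $u$ is orthogonal to the basis, and hence to every feature. Thus $L_D(w^\star+u)=L_D^\star$.

**Case 2: $n=d$.** For an affine subspace $E\subseteq\mathbb R^N$, write $m(E)=\min_{r\in E}\|r\|^2$.

**Lemma 5.** *If $\dim E=k\ge1$, then for some $i$ the set $E'=\{s\in E:s_i=0\}$ is an affine subspace of dimension $k-1$ with $m(E')\le(1+\frac1k)\,m(E)$.*

*Proof.* Let $r$ be the shortest vector in $E$, and let $P$ be the orthogonal projection onto the linear space $E-r$. Then $Pr=0$ and $\|Pe_i\|^2=P_{ii}$. Since $\sum_iP_{ii}=k$ and $\sum_ir_i^2=m(E)$, some $i$ has $P_{ii}>0$ and $r_i^2/P_{ii}\le m(E)/k$. The vector
$$r'=r-\frac{r_i}{P_{ii}}Pe_i$$
lies in $E'$, and by Pythagoras $\|r'\|^2=m(E)+r_i^2/P_{ii}$. Finally, the $i$th coordinate varies along $Pe_i$, so $\dim E'=k-1$. ∎

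Let $E$ be the set of residual vectors $(w\cdot x_i-y_i)_{i=1}^N$ for $w\in\mathbb R^d$. It has dimension $k\le d$, and $m(E)=NL_D^\star$. Applying Lemma 5 $k$ times gives a set $S$ of $k$ indices such that exactly one $r\in E$ vanishes on $S$, and
$$\|r\|^2\le\prod_{j=1}^k\Bigl(1+\frac1j\Bigr)\,m(E)=(k+1)NL_D^\star.$$
Select $S$ with equal weights. These examples can be fitted exactly, so every ERM fits them and therefore has residual vector $r$. Its loss on $D$ is at most $(d+1)L_D^\star$.

#### Lower Bounds

**Case 1: $n\ge2d$.** The ratio is always at least $1$.

**Case 2: $n=d$.** Let $D$ consist of
$$z_0=(e_1,1),\qquad z_j=(e_{j+1}-e_j,\,0)\quad(0<j<d),\qquad z_d=(-e_d,0).$$
With the notation $w_0=1$ and $w_{d+1}=0$, we have
$$L_D(w)=\frac1{d+1}\sum_{j=0}^d(w_{j+1}-w_j)^2.$$
The differences sum to $-1$, so the loss is least when they are equal, and $L_D^\star=1/(d+1)^2$.

A selection of $d$ examples gives no weight to some $z_j$. Take the least such $j$, and let $v=e_1+\dots+e_j$, with $v=0$ if $j=0$. This vector fits every example except $z_j$, so $F(v)=0$. Every minimizer of $F$ therefore fits $z_0,\dots,z_{j-1}$, which means that its first $j$ coordinates equal $1$. The shortest vector with this property is $v$. Hence $A^\star$ returns $v$, and
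$$L_D(v)=\frac1{d+1}=(d+1)L_D^\star.$$

**Case 3: $n<d$.** Let $A$ be any ERM, and fix an integer $M>(2d)^n$. For $v\in\{1,\dots,M\}^d$, let $D_v=\{(e_i,v_i)\}_{i=1}^d$. Its loss vanishes at $v$ and nowhere else.

For a selection from $D_v$, the minimizers of $F$ are exactly the vectors that fit the examples of positive weight. So the output of $A$ is determined by the list and by which weights are positive. All the datasets $D_v$ together contain only $dM$ distinct examples. The total number of outputs, over all $v$ and all selections, is therefore at most
$$(2dM)^n<M^{n+1}\le M^d.$$
Some $v$ is not among these finitely many outputs. For this $v$ we have $L_{D_v}^\star(n;A)>0=L_{D_v}^\star$, so the ratio is infinite. This completes the proof of Theorem 2. ∎

### 6.3 Linear Classification: Proof of Theorem 3

**Upper Bounds.** Selecting copies of one example with the majority label gives loss at most $\frac12$, and loss $0$ if $D$ has only one label.

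Suppose that both labels occur and $n>d$. Up to scaling, the max-margin classifier is the unique pair $(w,b)$ minimizing $\frac12\|w\|^2$ subject to $y_i(w\cdot x_i+b)\ge1$. By the Karush–Kuhn–Tucker conditions, a feasible pair is optimal exactly when $(w,0)$ is a nonnegative combination of the vectors $y_i(x_i,1)$ of its tight constraints. By Lemma 4, at most $d+1$ of these vectors suffice. They include both labels, because $w\ne0$ and the last coordinate is $0$. So $(w,b)$ is also the max-margin classifier of these examples, and selecting them gives loss $0$.

**Lower Bound.** The max-margin rule is a continuous ERM. Indeed, when both labels occur, its normal is the direction of the shortest vector in $\operatorname{conv}\{x_i-x_j:y_i=1,\ y_j=-1\}$, and its threshold lies midway between the classes. Both vary continuously. It therefore suffices to treat an arbitrary continuous ERM $A$, with $n\le d$.

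Choose an orthonormal basis $e_1,\dots,e_d$ such that $e_d$ differs from the vector $w$ that $A$ returns on $n$ copies of $(0,+1)$. Let $\gamma(t)=\sum_{j=1}^{d-1}t^je_j$. By continuity, there is $\tau>0$ such that $A$ returns $w\ne e_d$ on every all-positive list of $n$ points from $\gamma([0,\tau])$.

Let $N$ be even and put $t_i=i\tau/N$ for $1\le i\le N$. Let $D_\varepsilon$ consist of $(\gamma(t_i),+1)$ for even $i$ and $(\gamma(t_i)-\varepsilon e_d,-1)$ for odd $i$. For $\varepsilon>0$, this dataset is realized by $\operatorname{sign}(e_d\cdot x)$.

Fix a list of $n$ indices, and let $(w_\varepsilon,b_\varepsilon)$ be the output of $A$ on the corresponding examples. This input is realizable even at $\varepsilon=0$, since a polynomial of degree less than $d$ can interpolate any $d$ labels. Hence $(w_\varepsilon,b_\varepsilon)\to(w_0,b_0)$ as $\varepsilon\to0$. Consider the polynomial $p(t)=w_0\cdot\gamma(t)+b_0$.

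- If $p\not\equiv0$, then all but at most $d-1$ of the $N/2$ intervals $[t_{2k-1},t_{2k}]$ contain no root. Each root-free interval has an endpoint with $y_ip(t_i)<0$. These strict mistakes persist for small $\varepsilon$, so the loss on $D_\varepsilon$ is at least $\frac12-\frac{d-1}N$.
- If $p\equiv0$, then $(w_0,b_0)=(\pm e_d,0)$, which labels all of $D_0$ positive. Since $A$ is an ERM, the input is all-positive. It is therefore independent of $\varepsilon$, and $w_0=-e_d$ by the choice of $\tau$. This classifier labels all of $D_\varepsilon$ positive and has loss $\frac12$.

There are finitely many lists, so one $\varepsilon>0$ works for all of them. Letting $N\to\infty$ finishes the proof. ∎

### 6.4 Examples Concerning the Assumptions

These examples are not used in the proofs above.

**Example 1 (Tie-Breaking That Reads the Weights).** Let $d\ge3$. Take a continuous space-filling curve $\phi:(0,\infty)\to\mathbb R^d$ that maps every interval $(0,\delta)$ onto $\mathbb R^d$. If the Hessian of $F$ has rank two, with nonzero eigenvalues $\lambda_1,\lambda_2$, return the minimizer of $F$ nearest to $\phi(\lambda_1\lambda_2)$. Otherwise return $A^\star(F)$. This rule is continuous on positively weighted lists with independent features.

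For two examples with independent features and weights $\alpha,1-\alpha$, the product $\lambda_1\lambda_2$ is a positive multiple of $\alpha(1-\alpha)$. The selector can thus steer the rule to any vector that fits both examples. In particular, it can reach the interpolant found in Case 2 of the upper bounds. If the feature rank is at most one, that case needs only one example anyway. So the ratio is at most $d+1$, although $n=2<d$.

**Example 2 (A Continuous Proper Learner Below One Half).** Let $d=n=2$. On single-label inputs, return the corresponding constant classifier. For a positive point $p$ and a negative point $q$, define the positive region as follows.

- On input $(p,q)$, it is the closed half-plane $T(p,q)$ to the left of the directed line from $q$ to $p$.
- On input $(q,p)$, it is the half-plane $H(p,q)$ of points at least as close to $p$ as to $q$.

This learner is continuous, since $p\ne q$ on realizable inputs. We show that $L_D^\star(2;A)\le14/29$ for every realizable $D$.

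Assume both labels occur. Let $P$ and $Q$ be the uniform distributions on the positive and negative examples, and give a half-plane $h$ the score $s(h)=P(h)+1-Q(h)$. Choose positively oriented Cartesian coordinates $(u,v)$ with the positives in $v>0$ and the negatives in $v<0$.

The continuous function $\sigma\mapsto\max_P(u-\sigma v)-\min_Q(u-\sigma v)$ takes both signs, so it has a zero. This gives an upward-directed line $\ell$ that meets both classes, with all positives weakly to its left and all negatives weakly to its right. Let $p$ be the lowest positive point on $\ell$, and let $q,q'$ be the lowest and highest negative points on $\ell$. Then
$$s_1:=s(T(p,q))=2-Q(\ell),\qquad s_2:=s(H(p,q'))\ge P(\ell)+Q(\ell).$$
If $P(\ell)=1$, one of these scores is at least $3/2$. Otherwise, rotate $\ell$ counterclockwise about $q$ until it first meets a positive point $p'\notin\ell$. Then $T(p',q)$ is correct on all positives off $\ell$ and all negatives on $\ell\setminus\{q\}$, so
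$$s_3:=s(T(p',q))\ge1-P(\ell)+Q(\ell)-Q(\{q\}).$$
Next, divide the upward directions from $q$ into three sectors of angle $\pi/3$. One sector holds at least a third of the positives; let $p''$ be the nearest of these to $q$. Every positive $x$ in that sector satisfies $(x-q)\cdot(p''-q)\ge\frac12\|p''-q\|^2$, so
$$s_4:=s(H(p'',q))\ge\tfrac13+Q(\{q\}).$$
Adding gives $2s_1+s_2+s_3+s_4\ge16/3$.

In either case some output has score at least $16/15$, so its error rates on the two classes sum to at most $14/15$. Let $\mu$ be the fraction of examples with the minority label. The better of this output and the majority constant has loss at most
$$\min\Bigl\{\mu,\ \tfrac{14}{15}(1-\mu)\Bigr\}\le\tfrac{14}{29}<\tfrac12.$$
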